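\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\wmin}{\underline{\omega}}
\newcommand{\hth}{\widehat{\theta}_{NS}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\title{\textsf{A short proof of consistency and asymptotic normality\\
of the QMLE for periodic GARCH processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the quasi-maximum likelihood estimator (QMLE) of a periodic GARCH model is strongly consistent and asymptotically normal, with no moment assumption on the observations. The volatility is a power series in the parameter with nonnegative coefficients. Jensen's inequality, applied to this series, gives in one step the bounds on volatility ratios and derivatives that form the technical part of earlier proofs. The result was stated by Aknouche and Bibi (2007). We show that their seasonwise root condition guarantees identifiability only when the period or one of the two orders is at most one, and we prove the theorem for all periods and orders under identifiability itself. We also correct the limiting covariance.

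\medskip\noindent\textit{Proposed running head}: A short proof for the periodic GARCH QMLE
\end{abstract}

\section{Introduction}

The periodic GARCH (P-GARCH) model of Bollerslev and Ghysels (1996) lets the coefficients of a GARCH$(p,q)$ equation depend on the season, with period $S$. It is usually fitted by Gaussian quasi-maximum likelihood. The main result of Aknouche and Bibi (2007, Theorems 3.1 and 3.2) asserts that the estimator is strongly consistent and asymptotically normal under strict periodic stationarity, even if the observations have infinite variance.

For $S=1$ this question was treated by Lee and Hansen (1994) and Lumsdaine (1996) in the first order case, and by Berkes et al.\ (2003) and Francq and Zako\"{\i}an (2004), among others, for general orders. The difficulty is that the volatility is only known to have a moment of some small order. One must nevertheless integrate ratios of volatilities and of their derivatives, uniformly near the true parameter. Berkes et al.\ do so under a restriction on the law of the innovations near zero. Francq and Zako\"{\i}an remove this restriction. They expand the derivatives up to order three, distinguish the three types of coefficient, and apply $x/(1+x)\le x^s$ term by term. Straumann and Mikosch (2006) avoid third derivatives by means of a uniform ergodic theorem, but the moment bounds remain to be verified separately. Aknouche and Bibi follow Francq and Zako\"{\i}an, and reduce asymptotic normality to five lemmas whose proofs they omit because of their length.

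Our purpose is to replace these computations by one deterministic inequality, Lemma 2.3. The volatility $h_t(\theta)$ is a power series in $\theta$ with nonnegative coefficients, so that, for $\lambda>1$ and $0<s\le1$,
\[
\frac{h_t(\lambda^s\theta^0)}{h_t(\theta^0)}\le
\left(\frac{h_t(\lambda\theta^0)}{h_t(\theta^0)}\right)^{s}.
\]
On a small box around $\theta^0$, a multiple of the right-hand side dominates every ratio we need, and $s$ is as small as we please. No derivative of the volatility has to be expanded, and neither the season nor the type of a coefficient plays any role. The convexity involved is classical (see e.g.\ Kingman, 1961). The nearest antecedents of its use here are the small-power device of Francq and Zako\"{\i}an and the H\"older bounds of Robinson and Zaffaroni (2006) for ARCH$(\infty)$ models. The other steps are known: the small moment is obtained as in Berkes et al., consistency follows Wald (1949), and the Hessian is averaged as in Straumann and Mikosch. We write them all out. The only limit theorems we quote are an ergodic theorem and the martingale central limit theorem.

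The statement in the 2007 preprint, to which all our comments refer, cannot be proved exactly as printed. Its root condition does not ensure identifiability when $S,p,q\ge2$, and consistency can then fail (Example 3.4). We assume only that the parameter is identifiable, which is indispensable, and we deduce this from the root condition for all other $(S,p,q)$. Moreover, the printed covariance lacks a factor $S$ and is not block diagonal in general.

Section 2 presents the model and the bounds on its volatility. Section 3 states the asymptotic results and discusses identifiability. All proofs are in the appendix.

We write $\leadsto$ for convergence in law, $A'$ for the transpose and $\rho(A)$ for the spectral radius of $A$, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Inequalities between vectors are coordinatewise. The gradient and Hessian in $\theta$ are $\nabla$ and $\nabla^2$. The letters $C$ and $K$ denote a finite constant and an a.s.\ finite random variable. They may change from line to line, but do not depend on time indices or on $\theta$.

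\section{The P-GARCH volatility and some consequences of its positivity}

Fix $S\ge1$, $q\ge1$ and $p\ge0$. The parameter is $\theta=(\theta_1',\dots,\theta_S')'\in\mathbb{R}^d$, $d=S(1+p+q)$, where
$\theta_t=(\omega_t,\alpha_{t,1},\dots,\alpha_{t,q},\beta_{t,1},\dots,\beta_{t,p})'$
is extended to $t\in\mathbb{Z}$ with period $S$. It ranges over a compact set $\Theta\subset\left((0,\infty)\times[0,\infty)^{p+q}\right)^S$. Let $\wmin>0$ be the least value of the $\omega_t$ on $\Theta$. With true value $\theta^0\in\Theta$, the model is
\begin{equation}\label{model}
y_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\theta_t^{0\prime}z_t,\qquad
z_t=(1,y_{t-1}^2,\dots,y_{t-q}^2,h_{t-1},\dots,h_{t-p})',
\end{equation}
where the $\eta_t$, $t\in\mathbb{Z}$, are i.i.d.\ with mean $0$ and variance $1$. Put $\F_t=\sigma(\eta_u,u\le t)$.

Writing $z_t=(1,Y_{t-1}')'$, we obtain the usual representation $Y_t=A_tY_{t-1}+B_t$ (Bougerol and Picard, 1992). The first row of the matrix $(B_t,A_t)$ is $\eta_t^2\theta_t^{0\prime}$, row $q+1$ is $\theta_t^{0\prime}$ (if $p\ge1$), and every other row $i$ copies coordinate $i-1$ of $Y_{t-1}$. Let
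\[
\gamma^S=\inf_{n\ge1}\frac1nE\log\|A_{nS}\cdots A_1\|,
\]
and let $\bb_t$ be the $p\times p$ companion matrix with first row $(\beta_{t,1},\dots,\beta_{t,p})$. Statements about $\bb_t$ are void if $p=0$. The basic assumption is the following.

\head{A1:} $\gamma^S<0$, and $\rho(\bb_S\cdots\bb_1)<1$ for every $\theta\in\Theta$.

\medskip
A process is \emph{strictly periodically stationary} (s.p.s.) if its law is invariant under the shift by $S$. This is so when $X_t=F_t(\eta_t,\eta_{t-1},\dots)$ with measurable $F_t=F_{t+S}$. The yearly blocks $(X_{nS+1},\dots,X_{nS+S})$ are then stationary and ergodic, being a factor of an i.i.d.\ sequence. The processes in the next two propositions, which are standard, have this form.

\head{Proposition 2.1}\textit{Under \textbf{A1}, model \eqref{model} has a unique s.p.s.\ solution. Its volatility $h_t$ is $\F_{t-1}$-measurable, and $E|y_t|^{2\delta}<\infty$ for some $\delta\in(0,1]$ and all $t$.}

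\medskip
Define polynomials in $\theta$ by $\pi_{t,k}=0$ for $k<0$, $\pi_{t,0}=1$, and $\pi_{t,k}=\sum_{j=1}^p\beta_{t,j}\pi_{t-j,k-j}$ for $k\ge1$. If $p\ge1$, then $\pi_{t,k}$ is the upper left entry of $\bb_t\cdots\bb_{t-k+1}$. Set
\begin{equation}\label{series}
h_t(\theta)=\sum_{k\ge0}\pi_{t,k}(\theta)\Big(\omega_{t-k}+\sum_{i=1}^q\alpha_{t-k,i}\,y_{t-k-i}^2\Big),
\qquad H_t=\sup_{\theta\in\Theta}h_t(\theta).
\end{equation}
These variables are $\F_{t-1}$-measurable and at least $\wmin$.

\head{Proposition 2.2}\textit{Under \textbf{A1} there is $r\in(0,1)$ such that $\pi_{t,k}\le Cr^k$ on $\Theta$. Almost surely the series \eqref{series} converges uniformly on $\Theta$ and satisfies
\begin{equation}\label{rec}
h_t(\theta)=\omega_t+\sum_{i=1}^q\alpha_{t,i}y_{t-i}^2+\sum_{j=1}^p\beta_{t,j}h_{t-j}(\theta).
\end{equation}
Moreover $h_t(\theta^0)=h_t$ and $EH_t^\delta<\infty$.}

\medskip
We come to the inequality on which the paper rests. For a multi-index $m\in\{0,1,\dots\}^d$, let $\theta^m$ be the corresponding monomial and $|m|$ its degree.

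\head{Lemma 2.3}\textit{Let $\theta^0>0$, $\lambda>1$ and $0<s\le1$. Let $f(\theta)=\sum_mc_m\theta^m$ with $c_m\ge0$ and $0<f(\lambda\theta^0)<\infty$, and put $R=f(\lambda\theta^0)/f(\theta^0)$. Then $f$ is of class $C^2$ on the box $V=\{\lambda^{-s/2}\theta^0\le\theta\le\lambda^{s/2}\theta^0\}$, and there
\[
\frac{f(\theta^0)}{f(\theta)}\le R^s,\qquad
\frac{\|\nabla f(\theta)\|+\|\nabla^2f(\theta)\|}{f(\theta^0)}\le CR^s,
\]
where $C$ depends only on $\theta^0$, $\lambda$ and $s$.}

\medskip
Since neither $V$ nor $C$ depends on $f$, the lemma applies to each sample path of \eqref{series}.

\head{Corollary 2.4}\textit{Assume \textbf{A1}, and let $\theta^0$ be interior to $\Theta$. For every $s\in(0,1]$ there is a nonrandom compact box $V\subset\Theta$, with $\theta^0$ in its interior, on which a.s.\ $h_t(\cdot)$ is of class $C^2$ and
\begin{equation}\label{key}
\frac{h_t}{h_t(\theta)}+\frac{\|\nabla h_t(\theta)\|}{h_t}+\frac{\|\nabla^2h_t(\theta)\|}{h_t}\le CH_t^s,
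\qquad \|\nabla\pi_{t,k}(\theta)\|\le Cr^k.
\end{equation}}

\section{Consistency and asymptotic normality of the QMLE}

We observe $y_1,\dots,y_{NS}$. For $t\ge1$, let $\widetilde h_t(\theta)$ be computed from \eqref{rec}, with the unavailable terms of index $u\le0$ replaced by nonnegative initial values $\widetilde y_u^2$ and $\widetilde h_u$. These may be random and may be $C^1$ functions of $\theta$, but do not depend on $N$. Both choices proposed by Aknouche and Bibi (2007) are of this kind. The QMLE $\hth$ is any measurable minimizer over $\Theta$ of
\[
\widetilde Q_N(\theta)=\sum_{t=1}^{NS}\widetilde l_t(\theta),\qquad
\widetilde l_t(\theta)=\frac{y_t^2}{\widetilde h_t(\theta)}+\log\widetilde h_t(\theta).
\]
Define $Q_N$ and $l_t$ in the same way from $h_t(\theta)$. Identifiability is expressed as follows.

\head{I:} $\theta^0$ is the only $\theta\in\Theta$ such that $h_v=\theta_v'z_v$ a.s.\ for $v=1,\dots,S$.

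\head{Theorem 3.1}\textit{Under \textbf{A1} and \textbf{I}, $\hth\to\theta^0$ a.s.\ as $N\to\infty$.}

\head{Remark} If \textbf{I} fails, one and the same process solves \eqref{model} for two points of $\Theta$, and no function of the data can converge to both. So \textbf{I} cannot be weakened.

\medskip
The limit law needs two more assumptions, which we label as in Aknouche and Bibi (2007).

\head{A4:} $\theta^0$ is an interior point of $\Theta$.

\head{A5:} $\kappa:=E\eta_t^4<\infty$.

\head{Theorem 3.2}\textit{Under \textbf{A1}, \textbf{I}, \textbf{A4} and \textbf{A5}, the matrix
\[
J=\sum_{v=1}^SE\,\nabla^2l_v(\theta^0)=\sum_{v=1}^SE\,\frac{\nabla h_v(\theta^0)\nabla h_v(\theta^0)'}{h_v^2}
\]
is finite and positive definite, and
\begin{equation}\label{clt}
\sqrt N\,(\hth-\theta^0)\leadsto\mathcal N\left(0,(\kappa-1)J^{-1}\right).
\end{equation}
It is block diagonal with respect to the seasons if and only if $p=0$ or $S=1$.}

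\head{Remark} Aknouche and Bibi print \eqref{clt} with $\sqrt{NS}$ on the left, although their Taylor expansion uses $\sqrt N$. With $\sqrt{NS}$ the covariance is $S(\kappa-1)J^{-1}$.

\medskip
It remains to compare \textbf{I} with the two assumptions that they use in its place.

\head{A2:} For each $v$, the polynomials $\alpha_v^0(x)=\sum_i\alpha^0_{v,i}x^i$ and $\beta_v^0(x)=1-\sum_j\beta^0_{v,j}x^j$ are coprime, $\alpha_v^0(1)>0$, and $\alpha^0_{v,q}+\beta^0_{v,p}>0$.

\head{A3:} $\eta_t^2$ is not a.s.\ constant.

\medskip
They state \textbf{A3} for $\eta_t$ but use it for $\eta_t^2$. This is the form required, since $\eta_t=\pm1$ makes $y_t^2$ deterministic. Let $\psi_{t,k}$ be the coefficient of $y_{t-k}^2$ in \eqref{series} at $\theta^0$. Thus $\psi_{t,k}=0$ for $k\le0$ and, with $\alpha^0_{t,k}=0$ for $k>q$,
\begin{equation}\label{psi}
\psi_{t,k}=\alpha^0_{t,k}+\sum_{j=1}^p\beta^0_{t,j}\psi_{t-j,k-j},\qquad k\ge1.
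\end{equation}

\head{Proposition 3.3}\textit{Assume \textbf{A1} and \textbf{A3}.}

\noindent\textit{(i) Condition \textbf{I} holds if, for every $v$, the matrix $(\psi_{v-j,k-j})_{1\le j\le p,\ q<k\le q+pS}$ has rank $p$. Under \textbf{A4} this rank condition is also necessary.}

\noindent\textit{(ii) If $\min(S,p,q)\le1$, then \textbf{A2} implies the rank condition. Theorems 3.1 and 3.2 then hold under \textbf{A1}--\textbf{A3} and \textbf{A1}--\textbf{A5} respectively.}

\medskip
Part (ii) extends to no other triple $(S,p,q)$, as we now show.

\head{Example 3.4} Let $S,p,q\ge2$, take Gaussian innovations, and define $\Theta$ by $1/2\le\omega_v\le2$ and $\sum_i\alpha_{v,i}+\sum_j\beta_{v,j}\le1/2$ for all $v$. On this set, any product of $\max(p,q)$ consecutive matrices $EA_t$, or $\bb_t$, has row sums at most $1/2$. By independence and nonnegativity $E\|A_{nS}\cdots A_1\|\to0$, so \textbf{A1} holds for every $\theta^0\in\Theta$.

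Take $a=1/10$ and distinct $b_1,\dots,b_S\in[1/5,3/10]$, extended periodically, and consider the process with $h_t=1+ay_{t-q+1}^2+b_th_{t-1}$. For $0<c<1/5$, add $c$ times the same equation at time $t-1$:
\[
h_t=(1+c)+ay_{t-q+1}^2+ac\,y_{t-q}^2+(b_t-c)h_{t-1}+cb_{t-1}h_{t-2}.
\]
This defines distinct points $\theta(c)\in\Theta$ that generate the same process. At $\theta^0=\theta(c)$,
\[
\alpha_v^0(x)=ax^{q-1}(1+cx),\qquad\beta^0_v(0)=1,\qquad\beta_v^0(-1/c)=(b_v-b_{v-1})/c\ne0.
\]
Hence \textbf{A1}--\textbf{A3} and \textbf{A5} hold at every $\theta(c)$, and so does \textbf{A4} if $p=q=2$. Yet the QMLE can be consistent for at most one $c$.

\section{Appendix. Proofs}

\subsection{Appendix A. Proofs of the results of Section 2}

\subsubsection{Proof of Proposition 2.1}

We follow Berkes et al.\ (2003, Lemma 2.3), as do Aknouche and Bibi. Choose $n$ such that $\Pi=A_{nS}\cdots A_1$ has $E\log\|\Pi\|<0$. Since $E\|\Pi\|<\infty$ and $(x^\delta-1)/\delta\downarrow\log x$ as $\delta\downarrow0$, we have $E\|\Pi\|^\delta<1$ for some $\delta\in(0,1]$. The product $A_t\cdots A_{t-k+1}$ splits into independent factors, namely copies of $\Pi$ and fewer than $2nS$ single matrices. Therefore $E\|A_t\cdots A_{t-k+1}\|^\delta$ decays geometrically in $k$. By subadditivity of $x^\delta$, the series
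\[
Y_t=\sum_{k\ge0}A_t\cdots A_{t-k+1}B_{t-k}
\]
converges a.s.\ and $E\|Y_t\|^\delta<\infty$. It gives the required solution. For any s.p.s.\ solution $Y^*_t$, the remainder $A_t\cdots A_{t-k+1}Y^*_{t-k}$ after $k$ iterations tends to $0$ in probability, so $Y^*_t=Y_t$ a.s.\eop

\subsubsection{Proof of Proposition 2.2}

By continuity of the spectral radius, each point of $\Theta$ lies strictly below some $\theta^+\in\mathbb{R}^d$ at which $\rho(\bb_S\cdots\bb_1)<1$. At $\theta^+$, the product $\bb_t\cdots\bb_{t-k+1}$ decays geometrically in $k$. Its entries increase with $\theta\ge0$, and finitely many of the sets $\{\theta<\theta^+\}$ cover $\Theta$. So these entries, $\pi_{t,k}$ among them, are at most $Cr^k$ on $\Theta$.

The series \eqref{series} is thus dominated termwise by $C\sum_kr^k(1+\sum_iy_{t-k-i}^2)$, which has a finite moment of order $\delta$. This gives uniform convergence and $EH_t^\delta<\infty$, and \eqref{rec} follows from the recursion for $\pi_{t,k}$. Finally, $\Delta_t=h_t(\theta^0)-h_t$ is s.p.s.\ and satisfies $\Delta_t=\sum_j\beta^0_{t,j}\Delta_{t-j}$. Iterating gives $|\Delta_t|\le Cr^k\sum_{j=0}^{p-1}|\Delta_{t-k-j}|\to0$ in probability, so $\Delta_t=0$ a.s.\eop

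\subsubsection{Proof of Lemma 2.3}

The weights $w_m=c_m(\theta^0)^m/f(\theta^0)$ sum to one, and $\sum w_m\lambda^{|m|}=R$. Jensen's inequality gives
\[
\sum w_m\lambda^{-s|m|}\ge R^{-s},\qquad\sum w_m\lambda^{s|m|}\le R^s.
\]
On $V$, the first inequality yields $f(\theta)\ge f(\lambda^{-s}\theta^0)\ge f(\theta^0)R^{-s}$. Also on $V$, each partial derivative of $\theta^m$ of order one or two lies between $0$ and
\[
C|m|^2\theta^m\le C|m|^2\lambda^{s|m|/2}(\theta^0)^m\le C\lambda^{s|m|}(\theta^0)^m.
\]
Multiply by $c_m$ and sum over $m$. By the second inequality, the differentiated series converge uniformly on $V$ and are at most $Cf(\theta^0)R^s$.\eop

\subsubsection{Proof of Corollary 2.4}

An interior point $\theta^0$ has positive coordinates. Choose $\lambda>1$ with $\{\lambda^{-1}\theta^0\le\theta\le\lambda\theta^0\}\subset\Theta$. The terms of \eqref{series} are polynomials with nonnegative coefficients, so their sum can be regrouped as a power series. Apply Lemma 2.3 to $f=h_t(\cdot)$, for which $R\le H_t/\wmin$. Then apply it to each nonzero $f=\pi_{t,k}$, for which $f(\theta^0)R^s\le f(\lambda\theta^0)\le Cr^k$ because $R\ge1$.\eop

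\subsection{Appendix B. Proofs of Theorems 3.1 and 3.2}

We use two classical facts about a stationary ergodic sequence $(X_n)$.

\smallskip\noindent\emph{Uniform ergodic theorem} (Ranga Rao, 1962; see Straumann and Mikosch, 2006, Theorem 2.7). If the $X_n$ are random continuous functions on a compact subset of $\mathbb{R}^d$ and $E\sup_\theta\|X_0(\theta)\|<\infty$, then a.s.\ $N^{-1}\sum_{n=0}^{N-1}X_n$ converges uniformly to the continuous function $EX_0(\cdot)$.

\smallskip\noindent\emph{Martingale central limit theorem} (Billingsley, 1961, with the Cram\'er--Wold device). If the $X_n$ are square integrable martingale differences in $\mathbb{R}^d$, then $N^{-1/2}\sum_{n=0}^{N-1}X_n\leadsto\mathcal N(0,EX_0X_0')$.

\smallskip
One lemma takes care of the initial values in both theorems.

\head{Lemma B.1}\textit{Under \textbf{A1}, $\sup_N\sup_\Theta|\widetilde Q_N-Q_N|<\infty$ a.s. If also \textbf{A4} holds and $V$ is a box from Corollary 2.4, then $\sup_N\sup_V\|\nabla\widetilde Q_N-\nabla Q_N\|<\infty$ a.s.}

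\head{Proof} Let $e_t=\widetilde h_t(\theta)-h_t(\theta)$ for $t\ge1$, and $e_t=0$ for $t\le0$. Subtracting the recursions gives $e_t=\sum_j\beta_{t,j}e_{t-j}+\xi_t$ for $t\ge1$, where
\[
\xi_t=\sum_{i=t}^q\alpha_{t,i}(\widetilde y_{t-i}^2-y_{t-i}^2)+\sum_{j=t}^p\beta_{t,j}\big(\widetilde h_{t-j}-h_{t-j}(\theta)\big).
\]
Hence $e_t=\sum_{u=1}^{\max(p,q)}\pi_{t,t-u}\,\xi_u$. These finitely many $\xi_u$ are continuous on $\Theta$ and $C^1$ on $V$. So $|e_t|\le Kr^t$ on $\Theta$ and $\|\nabla e_t\|\le Kr^t$ on $V$.

The first two derivatives $\dot\phi_t,\ddot\phi_t$ of $\phi_t(x)=y_t^2/x+\log x$ are bounded by $C(1+y_t^2)$ on $[\wmin,\infty)$, and
\[
\widetilde l_t-l_t=\phi_t(\widetilde h_t)-\phi_t(h_t(\theta)),\qquad
\nabla\widetilde l_t-\nabla l_t=\dot\phi_t(\widetilde h_t)\nabla e_t+\{\dot\phi_t(\widetilde h_t)-\dot\phi_t(h_t(\theta))\}\nabla h_t(\theta).
\]
We have $y_t^2\le\eta_t^2H_t$, and $\|\nabla h_t(\theta)\|\le CH_t^2$ on $V$ by \eqref{key}. So the two differences are at most $Kr^t(1+\eta_t^2)H_t^3$ in norm, on $\Theta$ and on $V$ respectively. The sum $\sum_{t\ge1}r^t(1+\eta_t^2)H_t^3$ has a finite moment of order $\delta/3$ and is therefore a.s.\ finite.\eop

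\subsubsection{Proof of Theorem 3.1}

Put $u_t=h_t/h_t(\theta)$ and
\[
D_n(\theta)=\sum_{t=nS+1}^{nS+S}\{l_t(\theta)-l_t(\theta^0)\}=\sum_{t=nS+1}^{nS+S}\{\eta_t^2(u_t-1)-\log u_t\}.
\]
Each summand is at least $-\eta_t^2-\log(H_t/\wmin)$, which is integrable and free of $\theta$. As $\eta_t$ is independent of $u_t$,
\[
ED_0(\theta)=\sum_{v=1}^SE(u_v-1-\log u_v)\in[0,\infty].
\]
If this is zero, then $h_t(\theta)=h_t$ a.s.\ for $1\le t\le S$, hence for all $t$ by periodic stationarity. Equation \eqref{rec} then reads $h_t=\theta_t'z_t$, and \textbf{I} gives $\theta=\theta^0$.

Let $F=\{\theta\in\Theta:\|\theta-\theta^0\|\ge\varepsilon\}$, where $\varepsilon>0$, and suppose $F$ is not empty. The continuous functions $\mu_M(\theta)=E\min(D_0(\theta),M)$ increase, as $M\to\infty$, to a limit that is positive on $F$. By compactness, one of the increasing open sets $\{\mu_M>0\}$ contains $F$. The uniform ergodic theorem for $\min(D_n,M)$ and Lemma B.1 give
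\[
\liminf_{N\to\infty}\ \inf_{\theta\in F}\frac{\widetilde Q_N(\theta)-\widetilde Q_N(\theta^0)}{N}\ge\min_F\mu_M>0\quad\text{a.s.}
\]
Thus a.s.\ $\hth\notin F$ for all large $N$. Let $\varepsilon\to0$ along a sequence.\eop

\subsubsection{Proof of Theorem 3.2}

Take the box $V$ of Corollary 2.4 with $s=\delta/5$. With $u_t=h_t/h_t(\theta)$ as above,
\begin{align*}
\nabla l_t(\theta)&=(1-\eta_t^2u_t)\,u_t\,\frac{\nabla h_t(\theta)}{h_t},\\
\nabla^2l_t(\theta)&=(1-\eta_t^2u_t)\,u_t\,\frac{\nabla^2h_t(\theta)}{h_t}
+(2\eta_t^2u_t-1)\,u_t^2\,\frac{\nabla h_t(\theta)}{h_t}\frac{\nabla h_t(\theta)'}{h_t}.
\end{align*}
Each term contains at most five factors bounded by \eqref{key}. Therefore
\begin{equation}\label{hess}
\sup_V\|\nabla^2l_t\|\le C(1+\eta_t^2)H_t^\delta,
\end{equation}
which is integrable. Likewise $g_t=\nabla h_t(\theta^0)/h_t$ is square integrable, and it is $\F_{t-1}$-measurable. At $\theta^0$ we have $u_t=1$, so $\nabla l_t(\theta^0)=(1-\eta_t^2)g_t$ and $E\nabla^2l_t(\theta^0)=Eg_tg_t'$. This gives both expressions for $J$. The yearly sums of $(1-\eta_t^2)g_t$ are stationary ergodic martingale differences with covariance $(\kappa-1)J$, so
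\begin{equation}\label{score}
N^{-1/2}\nabla Q_N(\theta^0)\leadsto\mathcal N(0,(\kappa-1)J).
\end{equation}

Suppose that $a'Ja=0$, where $a=(a_1',\dots,a_S')'$. Then $a'\nabla h_t(\theta^0)=0$ a.s.\ for all $t$, and differentiating \eqref{rec} in the direction $a$ leaves $a_v'z_v=0$ a.s.\ for every $v$. For small $\varepsilon>0$, the point $\theta^0+\varepsilon a$ lies in $\Theta$ and satisfies the equations in \textbf{I}. Hence $a=0$, and $J$ is positive definite.

By Theorem 3.1, a.s.\ $\hth$ is interior to $V$ for large $N$. Then $\nabla\widetilde Q_N(\hth)=0$, and Lemma B.1 gives
\[
O(1)=\nabla Q_N(\hth)=\nabla Q_N(\theta^0)+NJ_N(\hth-\theta^0),
\]
where $J_N=N^{-1}\int_0^1\nabla^2Q_N(\theta^0+\tau(\hth-\theta^0))\,d\tau$. By \eqref{hess}, the uniform ergodic theorem and Theorem 3.1, $J_N\to J$ a.s. Divide by $\sqrt N$ and use \eqref{score} to obtain \eqref{clt}.

If $p=0$ or $S=1$, then $h_v(\theta)$ depends on $\theta_v$ alone and $J$ is block diagonal. Otherwise \eqref{series} gives $\partial h_2/\partial\omega_2\ge1$ and $\partial h_2/\partial\omega_1\ge\beta^0_{2,1}>0$ at $\theta^0$. Since every $g_v\ge0$, the $(\omega_1,\omega_2)$ entry of $J$ is positive.\eop

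\subsection{Appendix C. Proof of Proposition 3.3}

All coefficients are taken at $\theta^0$, and we drop the superscript.

(i) Linear independence of the coordinates of each $z_v$, as random variables, implies \textbf{I}, and is equivalent to \textbf{I} under \textbf{A4}. Put $\Psi_{v,k}=(\psi_{v-1,k-1},\dots,\psi_{v-p,k-p})'$. By \eqref{series}, with $a_k=0$ for $k>q$,
\[
a_0+\sum_{i=1}^qa_iy_{v-i}^2+\sum_{j=1}^pb_jh_{v-j}=\text{constant}+\sum_{k\ge1}(a_k+b'\Psi_{v,k})\,y_{v-k}^2.
\]
If this vanishes a.s., so do all the coefficients on the right. Indeed, the first $k$ with a nonzero coefficient would make $\eta_{v-k}^2$ measurable with respect to $\F_{v-k-1}$, hence constant, contrary to \textbf{A3}. In such a relation $b$ therefore determines $a_0,\dots,a_q$, and a nontrivial relation exists exactly when some $b\ne0$ is orthogonal to all $\Psi_{v,k}$, $k>q$.

For $k>q$, \eqref{psi} gives $\Psi_{t+1,k+1}=\bb_t\Psi_{t,k}$, whence $\Psi_{v,k+S}=\bb_{v+S-1}\cdots\bb_v\Psi_{v,k}$. By the Cayley--Hamilton theorem, the vectors with $q<k\le q+pS$ span the same space as those with $k>q$.

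(ii) We show that the $\Psi_{v,k}$, $k>q$, span $\mathbb{R}^p$. This is trivial for $p=0$, so let $p\ge1$.

If $q=1$, the matrix $(\Psi_{v,2},\dots,\Psi_{v,p+1})$ is triangular with diagonal entries $\alpha_{v-j,1}>0$.

If $p=1$, let $k_t=\sup\{k:\psi_{t,k}>0\}$, which lies in $[1,\infty]$ because $\alpha_t(1)>0$. We need $k_t\ge q$ for all $t$. Choose $t$ with $k_t$ minimal. If $k_t<q$, then $\alpha_{t,q}=0$, so $\beta_{t,1}>0$ by \textbf{A2}. Now \eqref{psi} gives $k_t\ge k_{t-1}+1$, contradicting minimality.

If $S=1$, drop the season index, so that $\sum_k\psi_kx^k=\alpha(x)/\beta(x)$. Let $b$ be orthogonal to all $\Psi_k$, $k>q$, and put $b(x)=\sum_{j=1}^pb_jx^j$. Then $b\alpha/\beta$ is a polynomial of degree at most $q$. By coprimality $b=w\beta$ for a polynomial $w$, with $\deg(w\beta)\le p$ and $\deg(w\alpha)\le q$. Since $\deg\beta=p$ or $\deg\alpha=q$, $w$ is constant. As $w(0)=b(0)=0$, we get $b=0$.\eop

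\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aknouche, A. and Bibi, A. (2007). Quasi-maximum likelihood estimation of periodic GARCH processes. arXiv:0709.2982.
\item Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. \textit{Bernoulli} 9, 201--227.
\item Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \textit{Proc. Amer. Math. Soc.} 12, 788--792.
\item Bollerslev, T. and Ghysels, E. (1996). Periodic autoregressive conditional heteroscedasticity. \textit{J. Bus. Econom. Statist.} 14, 139--151.
\item Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. \textit{J. Econometrics} 52, 115--127.
\item Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \textit{Bernoulli} 10, 605--637.
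\item Kingman, J. F. C. (1961). A convexity property of positive matrices. \textit{Quart. J. Math.} 12, 283--284.
\item Lee, S.-W. and Hansen, B. E. (1994). Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. \textit{Econometric Theory} 10, 29--52.
\item Lumsdaine, R. L. (1996). Consistency and asymptotic normality of the quasi-maximum likelihood estimator in IGARCH(1,1) and covariance stationary GARCH(1,1) models. \textit{Econometrica} 64, 575--596.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. \textit{Ann. Math. Statist.} 33, 659--680.
\item Robinson, P. M. and Zaffaroni, P. (2006). Pseudo-maximum likelihood estimation of ARCH$(\infty)$ models. \textit{Ann. Statist.} 34, 1049--1074.
\item Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \textit{Ann. Statist.} 34, 2449--2495.
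\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \textit{Ann. Math. Statist.} 20, 595--601.
\end{list}

\end{document}
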